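# The Trade-off between Sample Size and Ratio Error in Estimating the Number of Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting the frequent itemsets of a sample tends to overestimate their number in the database. We determine how large this overestimate can be, and show that in the worst case little of it can be corrected. Consider $d$ items and a fixed gap around the support level. The task is to tell databases with at most $2^k$ frequent itemsets from those with at least $2^K$, where $k\ge C\log d$ and $K\ge5k$. Put $\theta=\ln(d/K)/\ln(d/k)$. The sampling estimator succeeds with $O(1+\theta k)$ transactions, and no estimator saves more than a factor $O(\log d)$. When $\theta$ is bounded away from zero and $K/k$ is large enough, no estimator saves more than a constant factor. For $C\le n\le d/C$, the best ratio error attainable from $n$ transactions is $2^{d/2-\tilde\Theta(\sqrt{nd})}$, whereas ignoring the data gives $2^{d/2}$.

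## 1. INTRODUCTION

A transactional database is a collection of subsets of $d$ items. An itemset is $\alpha$-frequent if at least a fraction $\alpha$ of the transactions contain it. The number $Z(\alpha)$ of such itemsets governs the cost of mining, so it is useful to know it roughly before mining begins.

Jin, McCallen, Breitbart, Fuhry and Wang [7] studied the *sampling estimator*, which counts the frequent itemsets of a random sample. They described its limit as the sample grows, proved that it is biased, and found that it often overestimates badly on real data. Their analysis does not say how fast the overestimate disappears, or whether a better estimator could avoid it. There is reason to hope for one: in estimating the number of distinct values, corrected estimators need an unbounded factor fewer samples than the plain count [17, 19].

We therefore ask: *how well can any estimator determine the number of frequent itemsets from $n$ sampled transactions?*

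Some tolerance in the support level is necessary. If a fraction $\alpha$ of the transactions contain every item and the others are empty, then $Z(\alpha)=2^d$. Emptying one more transaction gives $Z(\alpha)=1$. We thus take two levels $\beta<\alpha$ and regard every value between $Z(\alpha)$ and $Z(\beta)$ as correct. This tolerance only strengthens the lower bounds. Our results are the following.

**Size of the Overestimate:** Fix $\alpha$ and $\beta$. Suppose that $Z(\beta)\le2^k$, where $k\ge C\log d$, and let $5k\le K\le d$. Put

$$\theta=\frac{\ln(d/K)}{\ln(d/k)}.$$

With $O(1+\theta k)$ transactions, the sampling estimator is likely to be below $2^{K-1}$. On some databases it is still at least $2^K$ after $\Omega(\theta k)$ transactions (Theorems 1 and 2).

**Arbitrary Estimators:** In the same range, every estimator needs $\Omega(\theta k/\log d)$ transactions to tell $Z(\beta)\le2^k$ from $Z(\alpha)\ge2^K$ (Theorem 3). If $\theta$ is bounded away from zero and $K/k$ is large enough, it needs $\Omega(k)$, which is tight (Theorem 4). On the other hand, when $Z(\beta)\le 2^k$, a sample of size $O(k)$ identifies all the frequent itemsets up to the gap. For example, telling $2^{\sqrt d}$ from $2^{d^{0.99}}$ takes as many transactions, up to a constant, as mining a database with the smaller count.

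**Support Level and Gap:** Let $\beta=(1-\varepsilon)\alpha$, with $\alpha\le1/4$ and $\varepsilon\le1/5$. For $k\ge200$, $K\ge5k$ and $4K(8K/k)^{1/\varepsilon}\le d\le2^k$, the optimal sample size is $\Theta(k/(\alpha\varepsilon^2))$, with absolute constants (Theorem 5).

**Ratio Error:** For fixed $\alpha,\beta$ and $C\le n\le d/C$, the best worst-case ratio error is $2^{d/2-\Delta}$, where $\Delta$ equals $\sqrt{nd\ln(d/n)}$ up to a factor $O(\sqrt{\log d})$. A ratio error of $2^{o(d)}$ requires $\Omega(d)$ transactions (Theorem 6).

## 2. SAMPLING ESTIMATOR

We identify a database with the distribution of a random transaction, and allow any distribution. Subsection 4.2 converts the examples into finite tables. A sample consists of $n$ independent transactions. All counts include the empty itemset.

Let $0<\beta<\alpha<1$. Unless stated otherwise, $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $\alpha$ and $\beta$. We write $\log$ for the binary logarithm and put $\ell=\ln(d/K)$.

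**DEFINITION 1.** *Let $k<K\le d$. A database is* poor *if $Z(\beta)\le2^k$, and* rich *if $Z(\alpha)\ge2^K$. Let $n^*(k,K)$ be the least sample size for which some test classifies each poor and each rich database correctly with probability at least $2/3$. The running time of the test is unrestricted.*

Call an itemset *sample-frequent* if its frequency in the sample is at least $(\alpha+\beta)/2$. The sampling estimator $\hat Z$ is the number of sample-frequent itemsets. Put

$$\kappa=\frac{(\alpha-\beta)^2}{8\alpha}.$$

The Chernoff–Hoeffding bound [6], with the inequality $\mathrm{KL}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$, gives

$$
\begin{aligned}
\Pr(X\text{ is sample-frequent})&\le e^{-\kappa n}&&\text{if $X$ is not $\beta$-frequent},\\
\Pr(X\text{ is not sample-frequent})&\le e^{-\kappa n}&&\text{if $X$ is $\alpha$-frequent}.
\end{aligned}\tag{1}
$$

### 2.1 Bounding the Overestimate

A union bound over all itemsets would require $\Omega(d)$ transactions. We use instead that a large overestimate forces many errors on short itemsets.

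**LEMMA 1.** *Let $1\le j\le h$ be integers. A family of at least $2^h$ sets that is closed under taking subsets has at least $\binom hj$ members of size at most $j$.*

**Proof:** By the Kruskal–Katona theorem [8, 9], for $j\le i\le h$, any $\binom hi$ distinct sets of size $i$ together have at least $\binom hj$ subsets of size $j$. If the conclusion fails, the family therefore has fewer than $\binom hi$ members of size $i$ for each $j<i\le h$. It also has no member of size above $h$. Its size is then less than $\sum_{i\ge j}\binom hi\le2^h$. □

**THEOREM 1.** *Let $k,K$ be integers with $k\ge\log d$ and $5k\le K\le d$. Then*

$$
\begin{aligned}
\Pr(\hat Z\ge2^{K-1})&\le7e^{12\theta k-\kappa n}&&\text{on every poor database},\\
\Pr(\hat Z<2^{K-1})&\le2e^{-\kappa n}&&\text{on every rich database}.
\end{aligned}
$$

*In particular, $n^*(k,K)\le\lceil(12\theta k+4)/\kappa\rceil$.*

**Proof:** By (1), the expected fraction of $\alpha$-frequent itemsets that are not sample-frequent is at most $e^{-\kappa n}$. Markov's inequality gives the second bound. Now let the database be poor.

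First suppose that $\theta\ge1/2$. Here we use the negative border, as in [16]. Each minimal itemset that is not $\beta$-frequent is a $\beta$-frequent itemset plus one item, so there are at most $d2^k\le4^k$ of them. By (1), none of them is sample-frequent, except with probability at most $4^ke^{-\kappa n}\le e^{12\theta k-\kappa n}$. When none is, $\hat Z\le Z(\beta)<2^{K-1}$.

Next suppose that $\theta<1/2$. Put

$$h=K-1,\qquad j=\left\lceil\frac{2k}{\log(h/k)}\right\rceil.$$

Since $h\ge4k$, we have $j\le k\le h/4$. Hence

$$\binom hj\ge(h/k)^j\ge2^{2k}\ge2^{k+1}.$$

If $\hat Z\ge2^h$, Lemma 1 gives $\binom hj$ sample-frequent itemsets of size at most $j$. At least half of these are not $\beta$-frequent. As $j\le d/3$, there are at most $2\binom dj$ itemsets of size at most $j$. By (1) and Markov's inequality,

$$\Pr(\hat Z\ge2^h)\le4e^{-\kappa n}\binom dj\Big/\binom hj.$$

The ratio of the binomial coefficients is

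$$\prod_{i<j}\frac{d-i}{h-i}\le\Big(1+\frac{2(d-h)}h\Big)^j\le(d/h)^{2j}\le\sqrt e\,e^{2j\ell}.$$

Finally, $\ln(K/k)\le\log(h/k)\le k$, so $j\le3k/\ln(K/k)$. It follows that

$$2j\ell\le\frac{6k\theta}{1-\theta}\le12\theta k.$$

Since $4\sqrt e<7$, the first bound follows. □

The border argument also bounds the sample size for mining. On a poor database, with probability at least $1-2\cdot4^ke^{-\kappa n}$, the sample-frequent itemsets include every $\alpha$-frequent itemset and are all $\beta$-frequent. So $O(k/\kappa)$ transactions suffice to mine it.

### 2.2 A Matching Example

We first record a bound that all our examples use.

**LEMMA 2.** *Let $200\le K\le d$. If $dp\ge2K$, or if $p\ge e^{-\ell/200}$, then $\Pr(\mathrm{Bin}(d,p)\ge K)\ge0.99$.*

**Proof:** In the first case, Chebyshev's inequality bounds the failure probability by $4/(dp)\le0.01$.

In the second case, put $x=K/d$. If $x<1/4$, then $dp\ge d\sqrt x\ge2K$ and the first case applies. Otherwise $\ell\le2(1-x)$, so $d(1-p)\le d\ell/200\le(d-K)/100$. Apply Markov's inequality to $d-\mathrm{Bin}(d,p)$. □

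Suppose that $k\ge C\log d$ and $5k\le K\le d$. Put

$$y=\log(d/k),\qquad J=\Big\lfloor\frac k{4y}\Big\rfloor,\qquad \eta=\frac{\ln(1/\beta)}J.$$

For large $C$ we have $J\ge k/(8y)$, and

$$\eta\le1/4,\qquad J\ell\ge\theta k/12.\tag{2}$$

Suppose that the items are absent independently, each with probability at least $\eta$. An itemset $X$ then has frequency at most $e^{-\eta|X|}$, which is below $\beta$ if $|X|>J$. Since $y\ge2$,

$$\log Z(\beta)\le J\log\frac{ed}J\le\frac k{4y}\big(y+\log(4ey)\big)\le k.\tag{3}$$

Every such database is therefore poor.

**THEOREM 2.** *Let $k\ge C\log d$ and $5k\le K\le d$. There is a poor database on which $\Pr(\hat Z\ge2^K)\ge0.99$ for every $n\le c\theta k$.*

**Proof:** Let each item be absent independently with probability $\eta$. By (2), a given item occurs in all $n$ sampled transactions with probability

$$(1-\eta)^n\ge e^{-2\eta n}\ge e^{-\ell/200}.$$

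By Lemma 2, at least $K$ items do so with probability at least $0.99$. Every subset of these items is sample-frequent. □

For instance, take 1000 independent items, each present with probability $0.8$. At support 50%, the frequent itemsets are those with at most three items, and there are fewer than $2^{28}$ of them. Ten sampled transactions have about 107 items in common on average, and 107 common items give $2^{107}$ sample-frequent itemsets.

## 3. LOWER BOUNDS FOR ALL ESTIMATORS

The last example defeats the sampling estimator, but another estimator might recognize it. We now construct poor and rich databases whose samples have almost the same distribution.

**LEMMA 3.** *Let $D_0$ and $D_1$ be random databases that are poor and rich, respectively, each with probability at least $0.98$. If their samples of size $n$ are within total variation distance $0.1$, then $n^*(k,K)>n$.*

**Proof:** A successful test would answer "rich" with probability at most $1/3+0.02$ under $D_0$, and at least $2/3-0.02$ under $D_1$. The difference exceeds $0.1$. □

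### 3.1 Independent Items

Let $\nu$ be a distribution on $[0,1]$. We define a random database $D(\nu)$ by drawing $p_x\sim\nu$ independently for each item $x$. In each transaction, item $x$ is then absent independently with probability $p_x$.

The next lemma adapts the Chebyshev moment-matching method that Wu and Yang [19] used for support size. Put $L_0=\lceil\log(10d)\rceil$.

**LEMMA 4.** *Let $0<\eta\le\min\{1/4,\,L_0/(48n)\}$ and $v=4\sqrt{n\eta L_0}$. There are distributions $\nu_0$ on $[\eta,1]$ and $\nu_1$ on $[0,1]$ such that*

$$\nu_1(\{0\})\ge\exp(-\min\{v^2,2v\}),$$

*and samples of size $n$ from $D(\nu_0)$ and $D(\nu_1)$ are within total variation distance $0.05$.*

**Proof:** Put $L=\min\{L_0,12n\}$ and $\lambda=L/(12n)$, so that $4\eta\le\lambda\le1$. With $T_L$ the Chebyshev polynomial, let

$$Q(x)=T_L\Big(\frac{\lambda+\eta-2x}{\lambda-\eta}\Big).$$

There are points $\eta=x_0<\dots<x_L=\lambda$ with $Q(x_i)=(-1)^i$. By Lagrange interpolation, every polynomial $P$ of degree at most $L$ satisfies

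$$P(0)=\sum_{i=0}^L a_iP(x_i),\qquad a_i=\prod_{h\ne i}\frac{x_h}{x_h-x_i}.\tag{4}$$

The sign of $a_i$ is $(-1)^i$. Taking $P=1$ and $P=Q$ gives

$$\sum_i a_i=1,\qquad\sum_i|a_i|=Q(0)=\cosh 2w,\qquad\text{where }w=L\operatorname{artanh}\sqrt{\eta/\lambda}.$$

The positive coefficients thus sum to $(1+\cosh2w)/2=\cosh^2w$. Define the probability distributions

$$\nu_0=\frac{\sum_{i\text{ even}}a_i\delta_{x_i}}{\cosh^2w},\qquad\nu_1=\frac{\delta_0+\sum_{i\text{ odd}}|a_i|\delta_{x_i}}{\cosh^2w},$$

where $\delta_x$ is the point mass at $x$. By (4), their first $L$ moments agree.

Since $\operatorname{artanh}z\le1.1z$ on $[0,1/2]$, we have $w\le1.1\sqrt{12n\eta L}\le v$. The bound on $\nu_1(\{0\})$ now follows from $\ln\cosh w\le\min\{w^2/2,w\}$.

It remains to compare the samples. Given $p_x=p$, the absences of item $x$ have the law

$$\big(\delta_0+p(\delta_1-\delta_0)\big)^{\otimes n}=\sum_{i=0}^np^i\mu_i$$

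on $\{0,1\}^n$. Here the signed measures $\mu_i$ do not depend on $p$, and $\|\mu_i\|_1\le2^i\binom ni$. The $i$-th moments of $\nu_0$ and $\nu_1$ differ by at most $\lambda^i$. The distance for one item is therefore at most

$$\frac12\sum_{L<i\le n}\Big(\frac{2en\lambda}i\Big)^i\le\frac12\sum_{L<i\le n}2^{-i}.$$

If $L=12n$, the sum is empty. Otherwise the bound is at most $2^{-L_0-1}\le1/(20d)$. The $d$ items are independent, so the total distance is at most $0.05$. □

**THEOREM 3.** *Let $k\ge C\log d$ and $5k\le K\le d$. Then*

$$n^*(k,K)\ge c\,\theta k\,\frac{1+\ln(d/K)}{\ln d}.$$

**Proof:** Let $n\ge1$ be at most the right-hand side, and take $J$ and $\eta$ from Subsection 2.2. By (2), for small enough $c$,

$$v^2=16n\eta L_0\le\max\{\ell/200,\ (\ell/400)^2\}.$$

Since $\ell\le L_0$, this implies $n\eta\le L_0/48$, so Lemma 4 applies. It also implies $\min\{v^2,2v\}\le\ell/200$.

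By (3), $D(\nu_0)$ is always poor. By Lemma 2, with probability at least $0.99$, at least $K$ items of $D(\nu_1)$ have $p_x=0$. These items occur in every transaction, so the database is rich. Apply Lemma 3. □

Theorems 1 and 3 differ by a factor $O(\log d)$. They agree up to constants when $K\le d^{1-\Omega(1)}$.

### 3.2 Correlated Items

When $k$ and $K$ are proportional to $d$, Theorem 3 gives only $\Omega(d/\log d)$. For support size, a logarithmic saving of this kind is real [17, 19]. We now show that correlations between items rule it out when $\theta$ is bounded below and $K/k$ is large.

**Construction:** The parameters are positive integers $q,m,r,u$, with $q\ge2$ dividing $m$, and probabilities $\rho,\delta>0$.

There are $m$ *switches*. Each item is attached once and for all to $r$ switches, drawn independently and uniformly with replacement. A transaction is empty with probability $1-\rho$. Otherwise it draws $u$ switches, and it contains exactly the items attached to none of them. The two databases differ in how the switches are drawn.

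- In $D_0$, the $u$ switches are independent and uniform.
- In $D_1$, we first fix a uniformly random partition of the switches into equal parts $V_1,\dots,V_q$. With probability $1-\delta$, a transaction draws its switches as in $D_0$. With probability $\delta$, it picks a uniform part and draws all $u$ switches independently and uniformly from that part.

The attachment step is a randomized product in the style of Berman and Schnitger [2]. The next proof follows the second-moment method for block models [1, 12].

**LEMMA 5.** *If $n\le m/(101\rho\delta^2u^2q^{2u})$, samples of size $n$ from $D_0$ and $D_1$ are within total variation distance $0.05$.*

**Proof:** The attachments have the same law in both cases and are independent of the draws. It therefore suffices to compare the drawn switches.

Given the partition $V$, the likelihood ratio $G_V$ of one transaction is $1$ if no switches are drawn. Otherwise it is

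$$1-\delta+\delta q^{u-1}\mathbf 1[\text{all $u$ switches lie in one part}].$$

For an independent partition $V'$, write $|V_a\cap V'_b|/m=q^{-2}+z_{ab}$, so that $\sum_{a,b}z_{ab}=0$. Taking the expectation over one draw under $D_0$,

$$E_0(G_VG_{V'})=1+\rho\delta^2\Big(q^{2u-2}\sum_{a,b}(q^{-2}+z_{ab})^u-1\Big).$$

Expand $x^u$ about $q^{-2}$. The linear terms sum to zero, and the second derivative is at most $u^2$ on $[0,1]$. Hence

$$E_0(G_VG_{V'})\le1+\frac{\rho\delta^2u^2q^{2u}}2\cdot\frac1{q^2}\sum_{a,b}z_{ab}^2.$$

Put $t=n\rho\delta^2u^2q^{2u}/2\le m/202$. By convexity, the $\chi^2$ divergence of the $n$ draws satisfies

$$1+\chi^2=E_{V,V'}\big[(E_0(G_VG_{V'}))^n\big]\le\frac1{q^2}\sum_{a,b}Ee^{tz_{ab}^2}.$$

Hoeffding's inequality for sampling without replacement [6] gives $\Pr(z_{ab}^2>x)\le2e^{-mx}$. Thus

$$Ee^{tz_{ab}^2}\le1+\int_0^\infty2te^{(t-m)x}\,dx=1+\frac{2t}{m-t}\le1.01.$$

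The total variation distance is at most $\frac12\sqrt{\chi^2}\le0.05$. □

**LEMMA 6.** *(a) Let $0<b<1$ and $k\ge20$. Suppose that $\rho(1-b)^u\le\beta$, $m\le k/4$ and $db^r\le k/4$. Then $D_0$ is poor with probability at least $0.99$.*

*(b) In $D_1$, the items attached only to switches of $V_1$ form an itemset whose size has the law $\mathrm{Bin}(d,q^{-r})$. Its frequency is at least*

$$\rho\big[(1-\delta)(1-1/q)^u+\delta(1-1/q)\big].$$

**Proof:** (a) A nonempty itemset whose items are attached to $s$ switches in total has frequency $\rho(1-s/m)^u$. If it is $\beta$-frequent, then $s\le bm$.

For a set $S$ of switches, let $N_S$ be the number of items attached only to switches in $S$. Then

$$E\,Z(\beta)\le\sum_{|S|\le bm}E\,2^{N_S}\le2^m(1+b^r)^d\le(2e)^{k/4}\le0.01\cdot2^k.$$

Apply Markov's inequality.

(b) Given the partition, each item qualifies independently with probability $q^{-r}$. The displayed quantity is the probability that switches are drawn and none of them lies in $V_1$. □

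**THEOREM 4.** *For every $\theta_0\in(0,1)$ there are $C,c>0$, depending only on $\alpha,\beta,\theta_0$, with the following property. If $k\ge C$, $Ck\le K\le d$ and $\theta\ge\theta_0$, then $n^*(k,K)\ge ck$.*

**Proof:** Take $\rho=\delta=1$ and

$$q=\Big\lceil\frac1{1-\alpha}\Big\rceil,\quad b=q^{-600/\theta_0},\quad u=\Big\lceil\frac{\ln(1/\beta)}b\Big\rceil,\quad m=q\Big\lfloor\frac k{4q}\Big\rfloor,\quad r=\Big\lceil\frac{\ln(4d/k)}{\ln(1/b)}\Big\rceil.$$

The hypotheses of Lemma 6(a) hold, so $D_0$ is poor with probability at least $0.99$.

For large $C$ we have $d/k\ge\max\{4,1/b\}$, and hence $r\le3\ln(d/k)/\ln(1/b)$. It follows that

$$r\ln q\le\theta_0\ln(d/k)/200\le\ell/200.$$

By Lemmas 2 and 6(b), with probability at least $0.99$, $D_1$ has an itemset of size at least $K$ and frequency at least $1-1/q\ge\alpha$. It is then rich.

Finally, $m\ge k/8$, and $q$ and $u$ are constants. Apply Lemmas 5 and 3. □

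### 3.3 Dependence on the Support Level and the Gap

When there are enough items, the same construction also matches the factor $1/\kappa$ of Theorem 1.

**THEOREM 5.** *Let $\alpha\le1/4$, $0<\varepsilon\le1/5$ and $\beta=(1-\varepsilon)\alpha$. Let $k\ge200$ and $K\ge5k$ be integers, and suppose that $4K(8K/k)^{1/\varepsilon}\le d\le2^k$. Then, with absolute constants,*

$$n^*(k,K)=\Theta\Big(\frac k{\alpha\varepsilon^2}\Big).$$

**Proof:** The upper bound is Theorem 1 with $\kappa=\alpha\varepsilon^2/8$. For the lower bound, take

$$q=u=2,\quad\delta=4\varepsilon,\quad\rho=\frac{4\alpha}{1+\delta},\quad b=\frac{1-\varepsilon}2,\quad m=2\lfloor k/8\rfloor,\quad r=\Big\lceil\frac{\ln(8K/k)}\varepsilon\Big\rceil.$$

Apply the construction to $d'=2^{r+1}K\le d$ items. The other items never occur.

Since $\varepsilon\le1/5$,

$$\rho(1-b)^2=\frac{\alpha(1+\varepsilon)^2}{1+4\varepsilon}\le(1-\varepsilon)\alpha=\beta.$$

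Also $d'b^r=2K(1-\varepsilon)^r\le k/4$. By Lemma 6(a), $D_0$ is poor with probability at least $0.99$.

The itemset of Lemma 6(b) has frequency at least $\rho(1+\delta)/4=\alpha$ and expected size $2K$. By Lemma 2, $D_1$ is rich with probability at least $0.99$. As $\rho\delta^2\le64\alpha\varepsilon^2$, Lemmas 5 and 3 give the result. □

With $K=5k$, the theorem applies to any estimator that gets even the *logarithm* of the count within a factor of two.

## 4. OPTIMAL RATIO ERROR

### 4.1 Error as a Function of the Sample Size

**DEFINITION 2.** *The* ratio error *of an estimate $Y>0$ is $\max\{1,\ Z(\alpha)/Y,\ Y/Z(\beta)\}$. Let $R_n$ be the infimum of the values $R$ for which some estimator using $n$ transactions has ratio error at most $R$, with probability at least $2/3$, on every database with $d$ items.*

The constant estimate $2^{d/2}$ shows that $R_n\le2^{d/2}$. The next theorem measures what a sample adds.

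**THEOREM 6.** *(a) For $C\le n\le d/C$,*

$$c\sqrt{nd\ln(d/n)}\ \le\ \frac d2-\log R_n\ \le\ C\sqrt{nd\ln(d/n)\ln d}.$$

*(b) Let $d\ge C$. Then $R_n\ge2^{cd}$ for $n\le cd$, and $R_n=1$ for $n\ge Cd$.*

**Proof:** An estimate with ratio error below $2^{(K-k)/2}$ separates poor from rich databases, by comparison with $2^{(K+k)/2}$. Therefore

$$n<n^*(k,K)\quad\Longrightarrow\quad\log R_n\ge(K-k)/2.\tag{5}$$

In part (a), put $w=\ln(d/n)$. We may assume that $w\ge1$ and that $d$ is large.

*Left inequality of (a).* Let $k=\lfloor c_1\sqrt{ndw}\rfloor$ and $K=d-k$, where $c_1=\sqrt{\kappa/192}$. Then $\log d\le k\le d/6$. Moreover,

$$\ell\le2k/d,\qquad\ln(d/k)\ge(w-\ln w)/2\ge w/4.$$

Hence $12\theta k\le96k^2/(dw)\le\kappa n/2$. For $n\ge8/\kappa$, both error probabilities in Theorem 1 are below $1/3$.

Output $2^{(d+k)/2}$ if $\hat Z\ge2^{K-1}$, and $2^{(d-k)/2}$ otherwise. The first value has ratio error at most $2^{(d-k)/2}$ unless the database is poor. The second has ratio error at most $2^{(d-k)/2}$ unless the database is rich. By Theorem 1, $\log R_n\le(d-k)/2$.

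*Right inequality of (a).* Put

$$M=\sqrt{ndwL_0},\qquad J=\lceil M/w\rceil,\qquad\eta=\frac{\ln(1/\beta)}J.$$

We may assume that $M$ is at most a small constant times $d$, since otherwise the claim follows from $R_n\ge1$. As $w\le L_0$, we have $J\ge\sqrt{nd}\ge n$. Lemma 4 therefore applies for large $d$.

In $D(\nu_0)$, no $\beta$-frequent itemset has more than $J$ items. Thus

$$\log Z(\beta)\le J\log(ed/J)=O(Jw)=O(M).$$

In $D(\nu_1)$, the expected number of items with $p_x\ne0$ is at most

$$dv^2=16dn\eta L_0=O(M).$$

By Markov's inequality, $\log Z(\alpha)\ge d-O(M)$ with probability at least $0.99$. Lemma 3 and (5) give $\log R_n\ge d/2-O(M)$.

*Part (b).* Let the integer $C_1\ge2$ be at least the constant of Theorem 4 for $\theta_0=1/2$. Take $k=\lfloor d/C_1^2\rfloor$ and $K=C_1k$. Then $\theta\ge1/2$, and the first claim follows from Theorem 4 and (5).

For the second claim, (1) and a union bound give $Z(\alpha)\le\hat Z\le Z(\beta)$, except with probability at most $2^de^{-\kappa n}$. □

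### 4.2 Finite Tables

The lower bounds in Theorems 3, 4 and 6 also hold for tables with $O(d)$ rows, sampled without replacement.

To see this, run each construction at the levels $(1+\alpha)/2$ and $\beta/2$, and form a table from $N=\lceil Cd\rceil$ independent transactions. By Hoeffding's inequality and a union bound, with probability at least $0.99$, every frequency changes by less than $\min\{(1-\alpha)/2,\beta/2\}$. The two tables are then poor and rich at the original levels, each with probability at least $0.98$. A sample of $n$ distinct rows has the same law as $n$ independent transactions, so Lemma 3 applies.

For sampling with replacement, take $N=\lceil Cd^2\rceil$. A sample of size $n\le d$ then repeats a row with probability at most $0.01$, and Lemma 3 again applies. The databases of Theorem 5 are already finite tables when $\alpha$ and $\varepsilon$ are rational.

## 5. RELATED WORK

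The closest work is that of Jin et al. [7], which analyzes one sampling estimator and proves no lower bound for others. Their second estimator, the sketch matrix, is built from the entire database. Our bounds apply to it only if it is built from a sample. Boley and Grosskreutz [3] showed that the count is computationally hard to approximate and gave a Markov chain method. Other estimators appear in [10, 18]. Our lower bounds are unconditional and do not depend on running time.

Sample sizes for *finding* frequent itemsets are studied in [13, 15, 16]. The $O(d)$ upper bound in Theorem 6(b) and the border argument in Theorem 1 belong to that line of work. Liberty et al. [11] and Chierichetti et al. [5] proved space lower bounds for sketches that answer itemset frequency queries. These bounds rely on the information held in many answers. They do not apply to a single count, which fits in $d+1$ bits. To our knowledge, no earlier publication gives a sample lower bound for arbitrary estimators of this count.

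Theorem 6 is an analogue of the ratio-error bound of Charikar et al. [4] for distinct values. Moment matching for that problem and for support size was developed in [14, 17, 19]. The methods behind Lemmas 4–6 are known, as credited in Section 3. The new contributions are the trade-off governed by $\theta$, the databases that realize it, and the resulting bounds on the ratio error.

## 6. CONCLUSIONS AND FUTURE WORK

With a fixed support gap, and in the range of Theorem 3, the sampling estimator separates $2^k$ from $2^K$ frequent itemsets with a worst-case sample size within $O(\log d)$ of optimal. When $\theta$ is bounded below and $K/k$ is large enough, it is within a constant factor. A substantially better guarantee therefore requires assumptions on the data, or access to more than a sample.

Two questions remain. We have not determined whether the logarithmic saving permitted by Theorem 3 can be achieved when $\theta$ tends to zero. This is also the source of the factor $\sqrt{\ln d}$ in Theorem 6(a). We have also not determined the dependence on the gap when there are fewer items than Theorem 5 requires.
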